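\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,fullpage}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\renewcommand\t{{\scriptscriptstyle\top}}
\newcommand\eps{\epsilon}
\newcommand\veps{\varepsilon}
\newcommand\wh{\widehat}
\newcommand\tr{\operatorname{tr}}
\newcommand\diag{\operatorname{diag}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{An elementary analysis of approximate matrix multiplication \\
by rotation and sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the spectral norm bound of Hsu,
Kakade, and Zhang for Sarl\'os's randomized matrix multiplication scheme.
The matrix Bernstein inequality, and with it Lieb's concavity theorem, is
replaced by one application of the Cauchy--Schwarz inequality to the
derivative of a matrix exponential.
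Nothing is lost in the constants.
\end{abstract}

\section{Introduction}

Suppose we want the product $AB^\t$ of two nonzero matrices $A \in \R^{d_A
\times m}$ and $B \in \R^{d_B \times m}$, and that $m$ is too large for us
to add up $m$ outer products.
A scheme of Sarl\'os~\cite{Sar06}, built on the transform of Ailon and
Chazelle~\cite{AC09}, uses only $n$ outer products.
Draw a random orthogonal matrix $\Theta \in \R^{m \times m}$, and write
\[ \sqrt{m}\, A\Theta = [x_1|x_2|\dotsb|x_m] , \qquad
\sqrt{m}\, B\Theta = [y_1|y_2|\dotsb|y_m] . \]
Then draw indices $i_1, \dotsc, i_n$ uniformly from $\{1,\dotsc,m\}$,
independently of each other and of $\Theta$, and return
\[ \wh{AB^\t} := \frac1n \sum_{j=1}^n x_{i_j} y_{i_j}^\t . \]
When $\Theta$ is a randomly signed Walsh--Hadamard transform, this takes
$O(d_A d_B n + (d_A + d_B) m \log m)$ operations.
Hsu, Kakade, and Zhang~\cite{HKZ12a} bounded the error in the spectral norm
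$\|\cdot\|$.
By their theorem, for a fixed failure probability and $\veps \in (0,1)$, an
error of at most $\veps \|A\| \|B\|$ is achieved with
\[ n = O\biggl( \frac{(k + \log m) \log(2k)}{\veps^2} \biggr) , \qquad
k := \max\biggl\{ \frac{\tr(AA^\t)}{\|A\|^2} ,\
\frac{\tr(BB^\t)}{\|B\|^2} \biggr\} \geq 1 . \]
We prove their theorem, in the slightly sharper form of
Theorem~\ref{thm:main}, using only calculus, basic linear algebra, and
Markov's inequality.

The analysis in~\cite{HKZ12a} shows that the rotated columns are short, and
then applies the matrix Bernstein inequality of~\cite{HKZ12b} to a symmetric
block matrix.
The difficulty lies in that inequality.
Like its refinements~\cite{Tro15,Min17,MR26}, it follows
Tropp~\cite{Tro12} in relying on Lieb's concavity theorem~\cite{Lie73}; see
\cite[Chapter~8]{Tro15} for a proof of the latter.
Other approaches to such sampling bounds rely on the Golden--Thompson
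inequality~\cite{AW02,Oli10} or the noncommutative Khintchine
inequality~\cite{CNW16}.
The method of exchangeable pairs~\cite{MJC14} needs none of these, but its
exponential bounds assume almost sure control of a conditional variance,
which short columns do not directly provide at the required scale.

We keep the two stages of~\cite{HKZ12a}, and we replace the matrix
concentration machinery by the following observation.
For symmetric $M$ and $X$, the function $h(t) = \tr(X^2 e^{M+tX})$ bounds
the second derivative of $\tr e^{M+tX}$, and the same estimate gives $h'
\leq \|X\| h$.
The first fact is known (see~\cite{Nes07}, and compare the mean value trace
inequality of~\cite{MJC14}).
Using the second to close the argument is the contribution of this note; we
have not seen it done elsewhere.
The closest argument we know is that of Tropp~\cite{Tro26}, who also
exchanges summands one at a time inside a trace exponential, but controls
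the derivatives through Stahl's theorem (the former BMV conjecture).
Our way of removing the ambient dimension follows~\cite{HKZ12b,Min17} and,
in its use of the hyperbolic cosine, \cite{MR26}.
The gain in the constants comes from that device and is not claimed as new.

\section{Analysis}

We write $U \preceq V$ when $V - U$ is positive semidefinite.
Throughout, $\eps$ is uniformly distributed on $\{\pm1\}^m$.

\begin{theorem} \label{thm:main}
Let $\Theta = \frac1{\sqrt m} \diag(\eps) H$ for a Hadamard matrix $H \in
\{\pm1\}^{m \times m}$.
Given $\delta \in (0,1)$, set
\[ \mu := k + 2\sqrt{k \ln(3m/\delta)} + 2\ln(3m/\delta)
\qquad\text{and}\qquad L := \ln(6k/\delta) . \]
Then, except with probability at most $\delta$,
\[ \|\wh{AB^\t} - AB^\t\| \leq \|A\| \|B\|
\biggl( \sqrt{\frac{2\mu L}{n}} + \frac{(\mu+1) L}{3n} \biggr) . \]
\end{theorem}

This implies Theorem~1 of~\cite{HKZ12a}, which has the larger quantity
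$\sqrt{4(\mu+1)L/n} + 2(\mu+1)L/(3n)$ in the parentheses.
The proof has two ingredients.
Lemma~\ref{lem:replace} lets us replace a random summand inside a trace
exponential by a deterministic one, and Lemma~\ref{lem:short} shows that the
rotated columns are short.

\begin{lemma} \label{lem:replace}
Let $X$ be a random symmetric matrix with $\E[X] = 0$, $\|X\| \leq b$, and
$\E[X^2] \preceq V$.
Let $0 < \theta < 3/b$ and $c := \theta^2 / (2(1 - b\theta/3))$.
Then, for every fixed symmetric matrix $M$,
\[ \E \tr e^{M + \theta X} \leq \tr e^{M + cV} . \]
\end{lemma}
\begin{proof}
First let $X$ be any fixed symmetric matrix, and put
\[ K := M + tX , \qquad f(t) := \tr e^K , \qquad h(t) := \tr(X^2 e^K) . \]
Recall that $\frac{d}{dt} e^K = \int_0^1 e^{sK} X e^{(1-s)K} \,
ds$.\footnote{Integrating the $s$-derivative of $e^{s(K + rX)} e^{(1-s)K}$
gives $e^{K+rX} - e^K = r \int_0^1 e^{s(K+rX)} X e^{(1-s)K} \, ds$.
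Divide by $r$ and let $r \to 0$.}
In particular, $f'(t) = \tr(X e^K)$.
At a given $t$, take matrix entries in an orthonormal eigenbasis $(u_p)$ of
$K$, with eigenvalues $(\lambda_p)$.
By convexity of the scalar exponential,
\[ 0 \leq w_{pq} := \int_0^1 e^{s\lambda_p + (1-s)\lambda_q} \, ds
\leq \frac{e^{\lambda_p} + e^{\lambda_q}}2 . \]
So for any fixed symmetric $Y$, symmetry in $p,q$ and the Cauchy--Schwarz
inequality give
\begin{equation} \label{eq:key}
\frac{d}{dt} \tr(Y e^K)
= \sum_{p,q} w_{pq} X_{pq} Y_{pq}
\leq \sum_p e^{\lambda_p} \sum_q |X_{pq} Y_{pq}|
\leq \sum_p e^{\lambda_p} \|X u_p\| \|Y u_p\| .
\end{equation}
Since $h(t) = \sum_p e^{\lambda_p} \|X u_p\|^2$, the choices $Y = X$ and $Y
= X^2$ in~\eqref{eq:key} yield, respectively,
\begin{equation} \label{eq:ode}
0 \leq f'' \leq h \qquad\text{and}\qquad h' \leq \|X\| \, h .
\end{equation}
If $\|X\| \leq b$, it follows that $f''(t) \leq e^{bt} h(0)$ for $t \geq 0$.
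Also, $\int_0^\theta (\theta - t) e^{bt} \, dt = \sum_{j \geq 2} b^{j-2}
\theta^j / j! \leq c$, because $j! \geq 2 \cdot 3^{j-2}$.
Taylor's formula therefore gives
\[ \tr e^{M + \theta X}
\leq \tr e^M + \theta \tr(X e^M) + c \tr(X^2 e^M) . \]
Now let $X$ be random, and take expectations.
As $e^M$ is positive definite,
\[ \E \tr e^{M + \theta X} \leq \tr e^M + c \tr(V e^M)
\leq \tr e^{M + cV} . \]
The last step holds because $t \mapsto \tr e^{M + tV}$ is convex,
by~\eqref{eq:ode} with $V$ in place of $X$, and so lies above its tangent at
$0$.
\end{proof}

The second lemma is the case of the tail bound in~\cite{HKZ12c} that is
needed in~\cite{HKZ12a}.
We prove it by the standard Gaussian averaging argument, which is also the
method of~\cite{HKZ12c}.

\begin{lemma} \label{lem:short}
If $Z \in \R^{d \times m}$ satisfies $\|Z\| \leq 1$ and $\tr(ZZ^\t) \leq k$,
then for every $\tau > 0$,
\[ \Pr\Bigl[ \|Z\eps\|^2 > k + 2\sqrt{k\tau} + 2\tau \Bigr]
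\leq e^{-\tau} . \]
\end{lemma}
\begin{proof}
Let $g$ be a standard Gaussian vector in $\R^d$, independent of $\eps$, and
let $\sigma_p \in [0,1]$ be the eigenvalues of $ZZ^\t$.
For $\eta \in (0,1)$, the scalar inequalities $\cosh z \leq e^{z^2/2}$ and
$1 - \eta\sigma_p \geq (1-\eta)^{\sigma_p}$ give
\[ \E e^{\eta \|Z\eps\|^2/2}
= \E e^{\sqrt\eta \, g^\t Z \eps}
\leq \E e^{\eta \|Z^\t g\|^2/2}
= \prod_p (1 - \eta\sigma_p)^{-1/2}
\leq (1-\eta)^{-k/2} . \]
Put $a := \sqrt{\tau/k}$ and $r := 1 + 2a + 2a^2 \leq e^{2a}$, so that the
threshold in the statement is $kr$.
By Markov's inequality with $\eta := 1 - 1/r$, the probability is at most
$r^{k/2} e^{-k(r-1)/2} \leq e^{ka - k(a + a^2)} = e^{-\tau}$.
\end{proof}

This proof uses only the bound $\E e^{v^\t \eps} \leq e^{\|v\|^2/2}$ for $v
\in \R^m$.
Hence, as in~\cite{HKZ12a}, the analysis covers any random orthogonal
$\Theta$ for which each column of $\sqrt{m}\,\Theta$ satisfies that bound.

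\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale so that $\|A\| = \|B\| = 1$.
Each column of $\diag(\eps) H$ is uniform on $\{\pm1\}^m$, so $x_i$ is
distributed as $A\eps$, and $y_i$ as $B\eps$.
By Lemma~\ref{lem:short} with $\tau = \ln(3m/\delta)$, all $2m$ of these
vectors have squared length at most $\mu$, except with probability at most
$2\delta/3$.
Fix a $\Theta$ for which they do.
It remains to show that the sampling fails with probability at most
$\delta/3$.

Let $(x,y) := (x_i,y_i)$ for a uniformly random index $i$.
Since $\Theta\Theta^\t = I$, we have $\E[xx^\t] = AA^\t$, $\E[yy^\t] =
BB^\t$, and $\E[xy^\t] = AB^\t$.
Define
\[ W := \begin{bmatrix} 0 & xy^\t \\ yx^\t & 0 \end{bmatrix} , \qquad
X := W - \E[W] , \qquad
\Sigma := \begin{bmatrix} AA^\t & 0 \\ 0 & BB^\t \end{bmatrix} . \]
Then $\E[X] = 0$, $\|X\| \leq b := \mu + 1$, and
\[ \E[X^2] = \E[W^2] - (\E[W])^2
\preceq \E \begin{bmatrix} \|y\|^2 xx^\t & 0 \\ 0 & \|x\|^2 yy^\t
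\end{bmatrix}
\preceq \mu\Sigma . \]
Let $X_j$ be the copy of $X$ given by the index $i_j$, and let $S := X_1 +
\dotsb + X_n$.
The nonzero eigenvalues of $S$ come in pairs $\pm s$, one pair for each
nonzero singular value $s$ of its off-diagonal block $n(\wh{AB^\t} -
AB^\t)$.
In particular, $\|S\| = n \|\wh{AB^\t} - AB^\t\|$.

Take $\theta$ and $c$ as in Lemma~\ref{lem:replace}.
By independence, that lemma lets us replace $\theta X_n, \dotsc, \theta X_1$
in turn by $c\mu\Sigma$, each time conditioning on the remaining summands.
Subtracting $\tr I$ from both sides of the result, we get
\[ \E \tr(e^{\theta S} - I) \leq \tr(e^{nc\mu\Sigma} - I)
\leq 2k (e^{nc\mu} - 1) . \]
The second inequality holds because the eigenvalues $\sigma$ of $\Sigma$ lie
in $[0,1]$, sum to at most $2k$, and satisfy $e^{z\sigma} - 1 \leq \sigma
(e^z - 1)$ by convexity.
On the left, each pair $\pm s$ contributes $e^{\theta s} + e^{-\theta s} - 2
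\geq 0$ to the trace, so $\tr(e^{\theta S} - I) \geq e^{\theta\|S\|} - 2$.
Since $k \geq 1$, we conclude that
\[ \E e^{\theta \|S\|} \leq 2k \, e^{nc\mu} . \]
By Markov's inequality, $\|S\| \leq (nc\mu + L)/\theta$ except with
probability at most $2k e^{-L} = \delta/3$.
Finally, choose $\theta$ by $1/\theta = b/3 + \sqrt{n\mu/(2L)}$.
Then $\theta < 3/b$ and $c/\theta = \sqrt{L/(2n\mu)}$, so
\[ \frac{nc\mu + L}{\theta} = \sqrt{2n\mu L} + \frac{(\mu+1) L}{3} . \]
Dividing by $n$ completes the proof.
\end{proof}

\end{document}
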